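\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,stmaryrd}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\D}{\Diamond}
\newcommand{\GrK}{\mathbf{GrK}}
\newcommand{\GrKf}{\mathbf{GrK4}}
\newcommand{\GrGL}{\mathbf{GrGL}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Ult}{\mathrm{Ult}}
\newcommand{\Clop}{\mathrm{Clop}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\eps}{\varepsilon}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{Topological semantics for graded modal logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
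\maketitle

\begin{abstract}
We interpret graded modalities in topological spaces: $\D_n\varphi$ is true at a point if the truth set of $\varphi$ has $n$ disjoint subsets that accumulate there. The extensions of the minimal graded modal logic with the ordinary transitivity axiom, and further with L\"ob's axiom, are Kripke incomplete. We prove that they are strongly complete for zero-dimensional Hausdorff spaces and for scattered zero-dimensional Hausdorff spaces, respectively. The main step is a representation theorem in ZFC: every finite transitive graded frame with finite multiplicities is realized by counting convergent ultrafilters in a zero-dimensional Hausdorff space. Completeness of either logic for a class of normal $T_1$ spaces would imply that a measurable cardinal exists.
\end{abstract}

\section{Introduction}

Graded modal logic has a modality $\D_n$ for each natural number $n$, and $\D_n\varphi$ holds at a state of a Kripke model when $\varphi$ holds at $n$ or more of its successors. It goes back to Goble \cite{goble} and Fine \cite{fine}. Completeness theorems for the minimal system $\GrK$ and for some extensions are due to Fine \cite{fine}, De Caro \cite{decaro} and Cerrato \cite{cerrato}. Transitivity has been a delicate case. Fattorosi-Barnaba and Cerrato \cite{fbc} gave a separate treatment of graded $\mathbf{S4}$, and Kazakov and Pratt-Hartmann \cite{kph} determined the complexity of satisfiability over transitive frames. Simply adding $\D\D\varphi\to\D\varphi$ to $\GrK$ gives a Kripke incomplete logic $\GrKf$, since $\D\D_2p\to\D_2p$ remains underivable. The same holds for the logic $\GrGL$ obtained by also adding L\"ob's axiom.

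Chen, van Ditmarsch, Greco and Tzimoulis \cite{cdgt} gave a neighbourhood semantics for graded modal logic, and Panettiere and Tzimoulis \cite{pt} went on to study the logics of a single grade. The graded neighbourhood frames of \cite{cdgt} correspond one-to-one to Kripke frames, so they determine no new logics. In ordinary modal logic, by contrast, neighbourhood semantics goes well beyond Kripke semantics, because it includes the topological semantics of McKinsey and Tarski \cite{mt}. When $\D$ is read as the derived set operator, $\mathbf{GL}$ is the logic of scattered spaces (see \cite{esakia}), and $\mathbf{K4}$ is the logic of $T_1$ spaces and even of Stone spaces \cite{beg}. Montacute \cite{montacute} has recently given a nonstandard reading of these two logics. We are not aware of a counterpart of these results for graded modalities.

In this paper we provide one. In Section \ref{sec:sem} we show that a single neighbourhood filter determines all grades, just as a single relation does. In a $T_1$ space, $\D_n\varphi$ then says that at least $n$ free ultrafilters containing the truth set of $\varphi$ converge to the current point. In Section \ref{sec:fmp} we prove that $\GrKf$ and $\GrGL$ are complete for finite graded frames, whose arrows carry finite multiplicities. Section \ref{sec:real} contains the main theorem: such a frame describes the convergent ultrafilters of a zero-dimensional Hausdorff space if and only if its arrows form a transitive relation. There is no further constraint on the multiplicities. In Section \ref{sec:compl} we conclude that $\GrKf$ is strongly complete for zero-dimensional Hausdorff spaces, and $\GrGL$ for the scattered ones. In particular, $\GrKf$ is the graded logic of Tychonoff spaces. In Section \ref{sec:normal} we use a theorem of Bezhanishvili, Bezhanishvili, Lucero-Bryan and van Mill \cite{bblm} to show that completeness for normal $T_1$ spaces would yield a measurable cardinal. We work in ZFC throughout.

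The topological results closest to ours concern spaces with few convergent ultrafilters. Van Douwen \cite{vd} constructed a regular space in which exactly one free ultrafilter converges to each point. This is the case of one reflexive state of multiplicity one. Zelenyuk \cite{zel} studied countable regular homogeneous spaces with finitely many ultrafilters converging to each point. Our construction borrows two ideas: altering the coordinates of a dense subset of a Cantor cube in order to make small sets closed, as in Juh\'asz, Soukup and Szentmikl\'ossy \cite{jss}, and embedding $P$-spaces into extremally disconnected spaces (see Dow and van Mill \cite{dvm}).

\section{Preliminaries}

\subsection{Graded modal logic}

\noindent{\bf Language.}\ \ Formulas are built from proposition letters with $\neg$, $\lor$ and $\D_n$ for $n\in\mathbb N$. We write $\D$ for $\D_1$, $\Box$ for $\neg\D\neg$, and $\D_{!n}\varphi$ for $\D_n\varphi\land\neg\D_{n+1}\varphi$. The truth set of $\varphi$ in a model is $\den\varphi$, and $\wp(X)$ is the power set of $X$.

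\medskip
\noindent{\bf Graded semantics.}\ \ A \emph{graded frame} \cite{decaro,mvd} consists of a set $W$ and a function $\sigma:W\times W\to\mathbb N\cup\{\omega\}$. Put $\sigma(w,A)=\sum_{u\in A}\sigma(w,u)$, where a divergent sum is $\omega$. Under a valuation,
\[
w\Vdash\D_n\varphi\quad\text{iff}\quad\sigma(w,\den\varphi)\ge n .
\]
We write $wRu$ if $\sigma(w,u)>0$, and $R[w]=\{u: wRu\}$. The frame is \emph{transitive} or \emph{irreflexive} if $R$ is. It is \emph{finite} if $W$ is finite and $\sigma$ does not take the value $\omega$. Kripke frames are the graded frames with values in $\{0,1\}$.

\medskip
\noindent{\bf Axiomatization.}\ \ The logic $\GrK$ has modus ponens, necessitation for $\Box$, all tautologies, and the schemas
\begin{gather*}
\D_0\varphi,\qquad \neg\D_{n+1}\bot,\qquad \D_{n+1}\varphi\to\D_n\varphi,\qquad \Box(\varphi\to\psi)\to(\D_n\varphi\to\D_n\psi),\\
\neg\D(\varphi\land\psi)\land\D_{!m}\varphi\land\D_{!n}\psi\to\D_{!(m+n)}(\varphi\lor\psi).
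\end{gather*}
We consider the extensions
\[
\GrKf=\GrK+(\D\D\varphi\to\D\varphi),\qquad \GrGL=\GrKf+(\D\varphi\to\D(\varphi\land\neg\D\varphi)).
\]

\begin{thm}[\cite{decaro,mvd}]\label{thm:grk}
The theorems of $\GrK$ are exactly the formulas valid in all Kripke frames, and also exactly those valid in all graded frames.
\end{thm}

Since $\D$ is the ordinary diamond of $R$, transitive graded frames validate $\GrKf$, and the finite irreflexive ones among them validate $\GrGL$.

\subsection{Topology and Boolean algebras}

A space $T$ is \emph{zero-dimensional} if its algebra $\Clop(T)$ of clopen sets is a base. It is \emph{scattered} if every nonempty subspace has an isolated point. An ultrafilter is \emph{free} if it contains no finite set, and it \emph{converges} to $x$ if it contains all neighbourhoods of $x$. Two subalgebras of a Boolean algebra are \emph{independent} if each nonzero element of one has a nonzero meet with each nonzero element of the other. We use the following standard facts.

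\begin{thm}\label{thm:facts}
Let $\lambda$ and $\kappa$ be infinite cardinals and let $J$ be a set.
\begin{enumerate}
\item[(1)] (Sikorski, see \cite{kop}.) A homomorphism from a subalgebra of a Boolean algebra $\bA$ to a complete Boolean algebra $\bC$ extends to $\bA$. Hence homomorphisms to $\bC$ from two independent subalgebras have a common extension to $\bA$.
\item[(2)] (\cite[Chapter VII]{kunen}.) A family of pairwise incompatible partial functions from $J$ to $2$, with domains of size at most $\lambda$, has size at most $2^\lambda$.
\item[(3)] (\cite{ek}.) If $\kappa^\lambda=\kappa$ and $|J|\le 2^\kappa$, there is $G\subseteq 2^J$ with $|G|\le\kappa$ such that every partial function from $J$ to $2$ with domain of size at most $\lambda$ extends to a member of $G$.
\end{enumerate}
\end{thm}

\section{Neighbourhood filters determine all grades}\label{sec:sem}

A \emph{filter frame} is a set $X$ with a possibly improper filter $\mathcal N(x)$ on $X$ for each $x\in X$. These are the neighbourhood frames for the modal logic $\mathbf K$. A set is \emph{positive at $x$} if it meets every member of $\mathcal N(x)$. Let $\Ult(x)$ be the set of ultrafilters extending $\mathcal N(x)$.

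\begin{defn}
In a filter frame, $\nu_n(x)$ is the family of sets that have $n$ pairwise disjoint subsets positive at $x$. Under a valuation, $x\Vdash\D_n\varphi$ iff $\den\varphi\in\nu_n(x)$.
\end{defn}

\begin{prop}\label{prop:count}
In every filter frame:
\begin{enumerate}
\item[(1)] $A\in\nu_n(x)$ iff at least $n$ members of $\Ult(x)$ contain $A$;
\item[(2)] $\GrK$ is valid;
\item[(3)] if neighbourhood functions $\nu'_n$ on $X$ validate $\GrK$ and $\nu'_1=\nu_1$, then $\nu_n(x)\subseteq\nu'_n(x)$ for all $n$ and $x$.
\end{enumerate}
\end{prop}

\begin{proof}
A set is positive at $x$ iff it belongs to a member of $\Ult(x)$, and finitely many distinct ultrafilters contain pairwise disjoint sets. This gives (1). The number of members of $\Ult(x)$ containing $A$ is a finitely additive function of $A$ that vanishes at $\emptyset$, which gives (2). For (3), note that
\[
\bigwedge_{i<n}\D\Big(p\land p_i\land\bigwedge_{j<i}\neg p_j\Big)\to\D_np
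\]
is in $\GrK$ by Theorem \ref{thm:grk}.
\end{proof}

Thus the $\nu_n$ form the least grading compatible with the given diamond. If each $\mathcal N(x)$ is the principal filter generated by a set $R[x]$, then $A\in\nu_n(x)$ iff $|A\cap R[x]|\ge n$. So the graded neighbourhood frames of \cite{cdgt} are exactly the principal case.

We regard a topological space as a filter frame by letting $\mathcal N(x)$ be generated by the sets $O\setminus\{x\}$, where $O$ is a neighbourhood of $x$. Then $\D$ is the derived set operator, and $\D_n$ expresses a pointwise form of resolvability (cf.\ \cite{pytkeev}). Truth is unchanged on passing to an open subspace. In a $T_1$ space, $\Ult(x)$ consists of the free ultrafilters converging to $x$.

\begin{prop}\label{prop:sound}
$T_1$ spaces validate $\GrKf$, and scattered $T_1$ spaces validate $\GrGL$.
\end{prop}

\begin{proof}
Derived sets in a $T_1$ space are closed, which is the transitivity axiom. Suppose the space is also scattered, $A$ accumulates at $x$, and $O\ni x$ is open. Then $A\cap(O\setminus\{x\})$ has an isolated point, and this point is isolated in $A$. This is L\"ob's axiom.
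\end{proof}

In a first-countable $T_1$ space, $\D p\to\D_np$ is valid, because a convergent sequence splits into $n$ subsequences. Completeness therefore cannot be obtained from metric spaces.

\section{$\GrKf$ and $\GrGL$ are complete for finite graded frames}\label{sec:fmp}

We first record why multiplicities are needed.

\begin{prop}\label{prop:incomplete}
Neither $\GrKf$ nor $\GrGL$ is the logic of a class of Kripke frames.
\end{prop}

\begin{proof}
A Kripke frame for either logic is transitive, so it validates $\D\D_2p\to\D_2p$. Let $W=\{w,v,u\}$, with $\sigma(w,v)=\sigma(w,u)=1$, $\sigma(v,u)=2$, and $\sigma=0$ elsewhere. This graded frame validates $\GrGL$. If $p$ holds only at $u$, the formula fails at $w$.
\end{proof}

The next proof combines the canonical graded model of \cite{decaro,mvd} with a selection of witnesses. Compare the finite model construction for transitive Kripke frames in \cite{kph}.

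\begin{thm}\label{thm:fmp}
Every $\GrKf$-consistent formula is satisfiable in a finite transitive graded frame. If the formula is $\GrGL$-consistent, the frame can be chosen irreflexive.
\end{thm}

\begin{proof}
Let $W$ consist of the maximal consistent sets of the logic, with the usual valuation. Put
\[
m_w(\varphi)=\sup\{n:\D_n\varphi\in w\},\qquad \sigma(w,u)=\min\{m_w(\varphi):\varphi\in u\}.
\]
By Theorem \ref{thm:grk}, $m_w$ respects provable equivalence, $m_w(\bot)=0$, and $m_w(\varphi)=m_w(\varphi\land\psi)+m_w(\varphi\land\neg\psi)$.

We claim that $m_w(\varphi)=\sum_{u\ni\varphi}\sigma(w,u)$. Finitely many distinct $u\ni\varphi$ contain pairwise inconsistent formulas implying $\varphi$, which gives $\ge$. For $\le$, choose in each $u\ni\varphi$ a formula attaining the minimum. By compactness, $\varphi$ provably implies a finite disjunction of these formulas. The claim gives $w\Vdash\varphi$ iff $\varphi\in w$, by induction on $\varphi$. Moreover, $wRu$ iff $\D\varphi\in w$ for all $\varphi\in u$, so $R$ is transitive.

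Let $\varphi_0\in w_0$, and let $N\ge1$ bound the grades in $\varphi_0$. Divide $W$ into finitely many \emph{cells} according to which subformulas of $\varphi_0$ are true. A cell $s$ is \emph{small at $w$} if $|R[w]\cap s|<N$. The \emph{profile} of $w$ is the function $s\mapsto R[w]\cap s$ on the cells small at $w$. Its \emph{rank} is $\sum_s\min(N,|R[w]\cap s|)$. Write $w\preceq v$ if $R[v]\cap s\subseteq R[w]\cap s$ for all $s$ small at $w$. This is a preorder containing $R$. If $w\preceq v$, then $v$ has the same profile as $w$ or has smaller rank.

For each profile choose a state $w^*$ with that profile. Choose also a finite subset of $R[w^*]$, consisting of all successors in the cells small at $w^*$ and one successor in every other cell. Let $S(w)$ be the set chosen for the profile of $w$. Then $u\in S(w)$ implies $w\preceq u$. By induction on rank, only finitely many states are reachable from a given state by iterating $S$. Let $W'$ consist of $w_0$ and the states reachable from it, and let $R'$ be the transitive closure of $\{(w,u):u\in S(w)\}$ on $W'$.

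If $s$ is small at $w\in W'$, then $R'[w]\cap s=R[w]\cap s$. Indeed, $R[w]\cap s\subseteq S(w)$, and any $u\in R'[w]$ lies in $R[v^*]$ for some $v^*\succeq w$. Define
\[
\sigma'(w,u)=\begin{cases}
0&\text{if not }wR'u,\\
\min(N,\sigma(w,u))&\text{if $wR'u$ and the cell of $u$ is small at $w$,}\\
N&\text{otherwise.}
\end{cases}
\]
Then $(W',\sigma')$ is finite, its relation is $R'$, and $\min(N,\sigma'(w,s\cap W'))=\min(N,\sigma(w,s))$ for all cells $s$. Hence the subformulas of $\varphi_0$ keep their truth values.

For $\GrGL$, L\"ob's axiom lets us choose the successor $u$ in a cell $s$ that is not small so that $R[u]\cap s=\emptyset$. If instead $u\in R[w^*]$ lies in a small cell, some formula holds at $u$ and at no other successor of $w^*$, and L\"ob's axiom gives $u\notin R[u]$. In both cases $u$ and $w^*$ have different profiles. So rank decreases strictly along $R'$, and $R'$ is irreflexive.
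\end{proof}

\section{Finite transitive graded frames are realizable}\label{sec:real}

\begin{defn}
A \emph{realization} of a finite graded frame $(W,\sigma)$ is a map $f$ from a $T_1$ space $X$ onto $W$ such that, for all $x\in X$ and $u\in W$, exactly $\sigma(f(x),u)$ members of $\Ult(x)$ contain $f^{-1}(u)$.
\end{defn}

\begin{prop}\label{prop:truth}
Let $f:X\to W$ be a realization. Give $W$ a valuation and $X$ its preimage under $f$. Then $x\Vdash\varphi$ iff $f(x)\Vdash\varphi$.
\end{prop}

\begin{proof}
Every ultrafilter on $X$ contains exactly one fibre of $f$. So exactly $\sigma(f(x),A)$ members of $\Ult(x)$ contain $f^{-1}(A)$. Now use induction on $\varphi$ and Proposition \ref{prop:count}(1).
\end{proof}

\begin{thm}\label{thm:main}
A finite graded frame has a realization iff it is transitive. In that case the space can be chosen zero-dimensional Hausdorff. If the frame is also irreflexive, the space is scattered.
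\end{thm}

\begin{proof}
A frame with a realization validates $\D\D p\to\D p$ by Propositions \ref{prop:sound} and \ref{prop:truth}, so it is transitive. The converse, with a zero-dimensional Hausdorff space, follows from Proposition \ref{prop:ind} below. For the last claim, let $\emptyset\ne A\subseteq X$ and choose $x\in A$ with $R[f(x)]\cap f[A]=\emptyset$. No member of $\Ult(x)$ contains $A$, so $x$ is isolated in $A$.
\end{proof}

\subsection{Box algebras}

Let $T$ be a nonempty zero-dimensional space, $J$ a set, and $\cJ$ an ideal of subsets of $J$ containing the finite sets. A \emph{box} is a set $O\times\{g\in2^J:\eps\subseteq g\}$, where $O\subseteq T$ is nonempty and clopen and $\eps$ is a partial function from $J$ to $2$ with $\dom\eps\in\cJ$. We denote this box by $[\eps]$ if $O=T$, and by $[O]$ if $\eps$ is empty. The box saying only that coordinate $j$ is $1$ is $\gen j$.

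The boxes form a clopen base for a topology on $T\times2^J$. Let $\bA=\bA(T,J,\cJ)$ be the complete Boolean algebra of its regular open sets. Flipping any set of coordinates is a homeomorphism. A set $S\subseteq J$ \emph{supports} $a\in\bA$ if $a$ is invariant under all flips outside $S$. The elements supported by $S$ form a complete subalgebra $\bA|S$, and each of them is a union of boxes supported by $S$.

\begin{lem}\label{lem:box}
\begin{enumerate}
\item[(1)] If $\lambda$ is infinite and bounds the size of $\Clop(T)$ and of every member of $\cJ$, then every $a\in\bA$ has a support of size at most $2^\lambda$.
\item[(2)] An endomorphism of $\bA|S$ that fixes its boxes is the identity.
\item[(3)] Let $I\subseteq J$, and let $h$ be a homomorphism from the algebra generated by the boxes supported by $I$ to a complete algebra $\bC$. There are extensions $h_q:\bA\to\bC$ of $h$, for $q\in2^{J\setminus I}$, such that $h_q([\eps])=1$ whenever $\eps\subseteq q$, and $h_q(a)=h_{q'}(a)$ whenever $q$ and $q'$ agree on $S\setminus I$ for some support $S$ of $a$.
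\end{enumerate}
\end{lem}

\begin{proof}
(1) The element $a$ is the join of a maximal disjoint family of boxes contained in it. By Theorem \ref{thm:facts}(2), at most $2^\lambda$ of these have a given first factor $O$. The coordinates that the family mentions therefore form a support of size at most $2^\lambda$.

(2) The image of $a$ lies above every box of $\bA|S$ below $a$, hence above $a$. The same holds for $\neg a$.

(3) The boxes $[\eps]$ with $\dom\eps\subseteq J\setminus I$ generate a subalgebra independent of the domain of $h$. Let $h_0$ be a common extension of $h$ and of evaluation at the zero function on this subalgebra. Put $h_q(a)=h_0(a+q)$, where $a+q$ results from $a$ by flipping the coordinates at which $q$ is $1$. If $q$ and $q'$ agree on $S\setminus I$, then $a+q=a+q'$.
\end{proof}

\subsection{The induction hypothesis}

A \emph{$\lambda$-field} on $X$ is a subalgebra of $\wp(X)$ closed under intersections of at most $\lambda$ sets.

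\begin{prop}\label{prop:ind}
Let $(W,\sigma)$ be a finite transitive graded frame, possibly empty. Let $\lambda$ be an infinite cardinal, $T$ a nonempty zero-dimensional space, and $T_w$ a dense subset of $T$ for each $w\in W$. There are a realization $f:X\to W$ with $X$ zero-dimensional Hausdorff, a complete Boolean algebra $\bC$, a homomorphism $\|\cdot\|:\bC\to\wp(X)$ and a $\lambda$-field $\cP$ on $X$ such that:
\begin{enumerate}
\item[(I1)] the sets $\|c\|\cap P$, for $c\in\bC$ and $P\in\cP$, form a base of $X$;
\item[(I2)] for each $x$ there is $P\in\cP$ with $x\in P\subseteq\{x\}\cup f^{-1}(R[f(x)])$;
\item[(I3)] there are a map $\tau:X\to T$ with $\tau(x)\in T_{f(x)}$ and a homomorphism $\eta:\Clop(T)\to\bC$ with $\|\eta(O)\|=\tau^{-1}(O)$.
\end{enumerate}
\end{prop}

The proof occupies the rest of this section. It is by induction on $|W|$, simultaneously for all $\lambda$, $T$ and $T_w$. If $W=\emptyset$, take $X=\emptyset$ and $\bC=\wp(T)$.

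Let $W\neq\emptyset$. If some state $u$ has no successor, put $C=\{u\}$. Otherwise let $C$ be minimal among the sets $R[w]$, so that $R[u]=C$ for all $u\in C$. In either case no arrow leaves $C$, and each $R[w]$ contains $C$ or is disjoint from it. We realize $W\setminus C$ in a space $Y$ and then add points for $C$.

The new ultrafilters converging to a point $z$ will have the form $\{A:\rho(A)\in e(z)\}$. Here $e(z)$ is an ultrafilter of a box algebra $\bA$, and $\rho:\wp(X)\to\bA$ is a homomorphism. For each $u\in C$, one such $\rho$ is shared by all points. The additional ones depend on an ordinal $\gamma(z)$, and on any given set they agree with the shared one once $\gamma(z)$ is large. This is how a point with one ultrafilter on a fibre can be a limit of points with several.

\medskip
\noindent{\bf The old space.}\ \ Increasing $\lambda$ only strengthens the conclusion, so assume $|\Clop(T)|\le\lambda$. Put
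\[
\mu=2^\lambda,\qquad\theta=(2^\mu)^+,
\]
and fix $\ell:\theta\to W$ with all fibres unbounded. Let $F$ be the set of finite subsets of $\theta$, with the clopen base consisting of the sets $\{t':t'\cap\beta=t\cap\beta\}$ for $t\in F$ and $\beta<\theta$. The sets $F_w=\{t\ne\emptyset:\ell(\max t)=w\}$ are dense in $F$.

Apply the induction hypothesis to $W\setminus C$, the cardinal $\mu$, the space $T\times F$ and the sets $T_w\times F_w$. We obtain a realization $f:Y\to W\setminus C$, an algebra $\bC$, a homomorphism $\|\cdot\|_Y$, a $\mu$-field $\cP$, a map $y\mapsto(\tau(y),t(y))$ and a homomorphism $\eta$. The map is continuous by (I1) and (I3). Put $\gamma(y)=\max t(y)$.

\medskip
\noindent{\bf The algebras.}\ \ Choose $\kappa\ge\theta,|T|,|Y|,|\bC|,|\cP|$ with $\kappa^\mu=\kappa$. Take sets $\Delta$ of size $\theta$ and $\Xi$ of size $2^\kappa$, and sets of distinct symbols
\[
\Pi=\{\pi_{\beta,\beta'}:\beta\le\beta'<\theta\},\qquad\Omega=\{j_{\gamma,i}:\gamma<\theta,\ 2\le i<\omega\}.
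\]
Form the disjoint unions
\[
J=\bC\sqcup\cP\sqcup\Delta\sqcup\Xi\sqcup\Pi,\qquad J^+=J\sqcup(\Pi\times2)\sqcup\Omega .
\]
The coordinates in $\bC$ and $\cP$ will record the topology of $Y$. Those in $\Delta$ will separate the new points from $Y$, those in $\Xi$ will make negligible sets closed, and those in $\Pi$ will separate different values of $\gamma$.

Let $\cJ$ consist of the subsets of $J$ of size at most $\lambda$ with only finitely many elements outside $\cP\cup\Delta$. Let $\cJ^+$ consist of the sets $S\subseteq J^+$ with $S\cap J\in\cJ$ and $|S\setminus J|\le\mu$. Put
\[
\bA=\bA(T,J,\cJ),\qquad\bB=\bA(T,J^+,\cJ^+).
\]
By Lemma \ref{lem:box}(1), elements of $\bA$ have supports of size at most $\mu$, and elements of $\bB$ have supports of size less than $\theta$. We identify the boxes of $\bA$ with the boxes of $\bB$ supported by $J$.

For $\gamma\le\theta$, let $\Pi_\gamma=\{\pi_{\beta,\beta'}:\gamma\le\beta'\}$ and $\bA_\gamma=\bA|(J\setminus\Pi_\gamma)$. Define $v_\gamma:\Pi_\gamma\to2$ by
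\[
v_\gamma(\pi_{\beta,\beta'})=1\quad\text{iff}\quad\beta\le\gamma\le\beta' .
\]
Thus $\Pi_0=\Pi$ and $v_\theta=\emptyset$. The algebras $\bA_\gamma$ increase with $\gamma$. Since $\theta$ is regular, $\bA=\bA_\theta=\bigcup_{\gamma<\theta}\bA_\gamma$.

\begin{lem}\label{lem:subst}
There are endomorphisms $\alpha_v$ of $\bA$, one for each partial function $v$ from $\Pi$ to $2$, such that:
\begin{enumerate}
\item[(1)] $\alpha_\emptyset$ is the identity, and $\alpha_v(a)=\alpha_{v'}(a)$ if $v$ and $v'$ have the same restriction to a support of $a$;
\item[(2)] $\alpha_v(\gen\pi)=v(\pi)$ for $\pi\in\dom v$;
\item[(3)] for $\gamma\le\theta$, the map $\chi_\gamma:=\alpha_{v_\gamma}$ sends $\bA$ into $\bA_\gamma$ and is the identity on $\bA_\gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\bA^*=\bA(T,J\sqcup(\Pi\times2),\cJ^*)$, where $\cJ^*$ is generated by $\cJ$ and the finite sets, and identify $\bA$ with $\bA^*|J$. Let $\bA^*_\gamma$ consist of the elements of $\bA^*$ with a support disjoint from $\Pi_\gamma$. We construct an increasing chain of homomorphisms $k_\gamma:\bA^*_\gamma\to\bA_\gamma$, for $\gamma<\theta$, such that $k_\gamma$ fixes the boxes of $\bA_\gamma$ and sends each $\gen{(\pi,m)}$ to $m$. Every step uses Theorem \ref{thm:facts}(1).

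The elements $\gen{(\pi,m)}$ freely generate a subalgebra independent of $\bA_0$, which gives $k_0$. The elements $\gen\pi$ with $\pi\in\Pi_\gamma\setminus\Pi_{\gamma+1}$ freely generate a subalgebra independent of $\bA^*_\gamma$. So $k_\gamma$ has an extension $k_{\gamma+1}$ fixing them. At a limit $\gamma$, extend the union of the earlier maps. A box mentions only finitely many members of $\Pi$, so in each case all boxes of the target algebra are fixed.

By Lemma \ref{lem:box}(1), the union $k$ of the chain is defined on all of $\bA^*$. By Lemma \ref{lem:box}(2), it is the identity on $\bA$. Exchanging the coordinates $\pi$ and $(\pi,v(\pi))$ for all $\pi\in\dom v$ preserves $\cJ^*$, so it induces an automorphism $a\mapsto a^v$ of $\bA^*$. Put $\alpha_v(a)=k(a^v)$ for $a\in\bA$. The element $a^v$ depends only on the restriction of $v$ to a support of $a$, and $\gen\pi^v=\gen{(\pi,v(\pi))}$ for $\pi\in\dom v$. This gives (1) and (2). Item (3) follows from (1) and $a^{v_\gamma}\in\bA^*_\gamma$.
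\end{proof}

\subsection{The new points}

By Theorem \ref{thm:facts}(3), there is $G\subseteq2^{J^+}$ of size at most $\kappa$ containing an extension of every partial function with domain in $\cJ^+$. Since $|\Delta|>\lambda$, we may discard the members of $G$ that vanish on all of $\Delta$. Put
\[
D_u=T_u\times G\times\ell^{-1}(u)\quad(u\in C),\qquad D=\bigcup_{u\in C}D_u,\qquad X=Y\sqcup D .
\]
Write $x\in D_u$ as $(\tau(x),g(x),\gamma(x))$, and put $f(x)=u$. Then $|X|\le\kappa$, the map $f:X\to W$ is onto, and $f(z)=\ell(\gamma(z))$ for every $z\in X$.

For clopen $b\in\bB$, let $\widehat b=\{x\in D:(\tau(x),g(x))\in b\}$. For $u\in C$, let $\mathcal I_u$ be the ideal of those $A\subseteq X$ for which $\gamma[A\cap D_u]$ is bounded in $\theta$. As $T_u\times G$ is dense, $b\mapsto\widehat b$ induces an embedding of the clopen algebra into $\wp(X)/\mathcal I_u$. Extending its inverse gives a homomorphism
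\[
r_u:\wp(X)\to\bB\quad\text{with}\quad r_u(\widehat b)=b\ \text{ for clopen }b,\qquad r_u(A)=0\ \text{ for }A\in\mathcal I_u .
\]

Lemma \ref{lem:box}(3) gives homomorphisms $s_q:\bB\to\bA$, for $q\in2^{J^+\setminus J}$, that fix the boxes of $\bA$. View $v_\gamma$ as a subset of $\Pi\times2$, and let $q_{\gamma,i}$ be the characteristic function of $v_\gamma\cup\{j_{\gamma,i}\}$.

\begin{defn}
The \emph{sheets over $u\in C$} are the following homomorphisms $\wp(X)\to\bA$:
\begin{align*}
\rho_u&=s_0\circ r_u,&&\text{of \emph{level} }\theta;\\
\rho_{u,\gamma,i}&=\chi_\gamma\circ s_{q_{\gamma,i}}\circ r_u,&&\text{of \emph{level} }\gamma,\text{ for }\gamma<\theta\text{ and }2\le i\le\sigma(\ell(\gamma),u).
\end{align*}
A subset of $D$ is \emph{null} if every sheet sends it to $0$.
\end{defn}

A sheet of level $\gamma$ over $u$ takes values in $\bA_\gamma$. It sends $D_u$ to $1$, and it sends every set of size less than $\theta$ to $0$.

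Let $(N_\xi,z_\xi)$, for $\xi\in\Xi$, list all pairs consisting of a null set and a point of $X$ outside it, with repetitions allowed. We now define an ultrafilter $e(z)$ of $\bA$ for each $z\in X$.

Let $x\in D$. Obtain $g^*(x)\in2^J$ from the restriction of $g(x)$ to $J$ by resetting coordinate $\xi$ to $1$ whenever $x\in N_\xi$, and to $0$ whenever $x=z_\xi$. Choose an ultrafilter $K(x)$ of $\bA$ containing every box around $(\tau(x),g^*(x))$. It contains no other boxes. Define a partial function $v^x$ on $\Pi$ by putting $v^x(\pi)=m$ if $g(x)(\pi,m)=1$ and $g(x)(\pi,1-m)=0$. Set
\[
e(x)=\{a\in\bA:\alpha_{v^x}(\chi_{\gamma(x)}(a))\in K(x)\}.
\]

For the old points, note that $[O]\mapsto\eta(O\times F)$ and $\gen c\mapsto c$ define a homomorphism to $\bC$ on the algebra generated by the boxes supported by $\bC\subseteq J$. Indeed, that algebra is the free product of $\Clop(T)$ and a free algebra. Let $h_p:\bA\to\bC$, for $p\in2^{J\setminus\bC}$, be the extensions given by Lemma \ref{lem:box}(3). For $y\in Y$, let $p(y)$ be the characteristic function of $\{P\in\cP:y\in P\}$. For $t=\{\gamma_1<\dots<\gamma_n\}$ put $\chi_t=\chi_{\gamma_1}\circ\dots\circ\chi_{\gamma_n}$, so that the largest ordinal acts first. Set
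\[
e(y)=\{a\in\bA: y\in\|h_{p(y)}(\chi_{t(y)}(a))\|_Y\}.
\]

Finally put $\|a\|=\{z\in X:a\in e(z)\}$. This defines a homomorphism $\bA\to\wp(X)$.

\begin{lem}\label{lem:e}
Let $a\in\bA$, $z\in X$, $x\in D$ and $y\in Y$.
\begin{enumerate}
\item[(1)] $a\in e(z)$ iff $\chi_{\gamma(z)}(a)\in e(z)$.
\item[(2)] $\|[O]\|=\tau^{-1}(O)$, and $\|\gen c\|\cap Y=\|c\|_Y$ for $c\in\bC$. If $\dom\eps\subseteq\cP\cup\Delta\cup\Xi$, then $x\in\|[\eps]\|$ iff $\eps\subseteq g^*(x)$, and $y\in\|[\eps]\|$ iff $\eps\subseteq p(y)$.
\item[(3)] $\|a\|\cap Y$ is clopen in $Y$.
\item[(4)] If $\rho$ is a sheet of level $\gamma\le\theta$, then $\rho(\|a\|)=\chi_\gamma(a)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) In both definitions of $e(z)$, the first map applied to $a$ is the idempotent $\chi_{\gamma(z)}$.

(2) These boxes lie in $\bA_0$, so they are fixed by every $\alpha_v$. The claims follow from the choice of $K(x)$ and $h_{p(y)}$, and from (I3) for $Y$.

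(3) Let $y\in\|a\|$. Choose $\beta$ with $\gamma(y)<\beta<\theta$ and $a\in\bA_\beta$. Let $S$ be a support of $b=\chi_{t(y)}(a)$ of size at most $\mu$. Consider the points $y'\in Y$ such that
\[
t(y')\cap\beta=t(y),\qquad p(y')\text{ and }p(y)\text{ agree on }S\cap\cP,\qquad y'\in\|h_{p(y)}(b)\|_Y .
\]
They form a neighbourhood of $y$, because $t$ is continuous and $\cP$ is a $\mu$-field of open sets. Every $\chi_\gamma$ with $\gamma\ge\beta$ fixes $a$, so the first condition gives $\chi_{t(y')}(a)=b$. The second gives $h_{p(y')}(b)=h_{p(y)}(b)$. By the third, $y'\in\|a\|$. Thus $\|a\|\cap Y$ is open, and the same argument applies to $\neg a$.

(4) Put $K_a=\{x\in D:a\in K(x)\}$. A box $b$ of $\bA_\gamma$ mentions only finitely many $\xi\in\Xi$. Hence $K_b$ and $\widehat b$ differ only within finitely many of the sets $N_\xi\cup\{z_\xi\}$, and so $\rho(K_b)=\rho(\widehat b)=b$. Applying Lemma \ref{lem:box}(2) to the endomorphism $a\mapsto\rho(K_a)$ of $\bA_\gamma$, we get
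\[
\rho(K_a)=a\qquad\text{for all }a\in\bA_\gamma .\tag{$*$}
\]
Now let $a\in\bA$ have a support $S$ of size at most $\mu$. Let $q$ be the function $0$ or $q_{\gamma,i}$ used to define $\rho$. Let $E$ be the set of $x\in D$ such that $a\in\bA_{\gamma(x)}$ and $g(x)$ agrees with $q$ on $(S\cap\Pi)\times2$. The first condition excludes only a bounded set of values of $\gamma(x)$. The second is given by a box of $\bB$ that $s_q$ sends to $1$. So $\rho(E)=1$.

For $x\in E$, the functions $v^x$ and $v_\gamma$ have the same restriction to $S$. Hence $\alpha_{v^x}(\chi_{\gamma(x)}(a))=\alpha_{v^x}(a)=\chi_\gamma(a)$. Therefore $\|a\|\cap E=K_{\chi_\gamma(a)}\cap E$, and $(*)$ finishes the proof.
\end{proof}

\subsection{The topology and its ultrafilters}

Call $z\in X$ \emph{active} if $C\subseteq R[f(z)]$. For inactive $z\in D$ put $B_z=\{z\}$. For inactive $z\in Y$ let $B_z\in\cP$ be given by (I2). By transitivity, no $B_z$ contains an active point. Let
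\[
\mathcal G=\{\|\gen j\|:j\in\cP\cup\Delta\}\cup\{B_z:z\text{ inactive}\}.
\]
For $\mathcal G_0\subseteq\mathcal G$, the \emph{$\mathcal G_0$-class} of $z$ consists of the points lying in the same members of $\mathcal G_0$ as $z$. Let $\mathcal Q$ consist of the sets that are unions of $\mathcal G_0$-classes for some $\mathcal G_0$ of size at most $\lambda$. This is a $\lambda$-field containing $\mathcal G$. Give $X$ the topology with the clopen base
\[
\{\|a\|\cap Q:a\in\bA,\ Q\in\mathcal Q\}.
\]

\begin{lem}\label{lem:top}
The space $X$ is Hausdorff, $Y$ is a closed subspace, and null sets are closed. Conditions (I1)--(I3) hold for $\bA$, $\|\cdot\|$ and $\mathcal Q$.
\end{lem}

\begin{proof}
We use Lemma \ref{lem:e}(2) throughout. The traces on $Y$ of the members of $\mathcal G$ lie in the $\mu$-field $\cP$, so the traces of the members of $\mathcal Q$ are open in the old topology. So are those of the sets $\|a\|$, by Lemma \ref{lem:e}(3). Conversely, $\|c\|_Y\cap P$ is the trace of $\|\gen c\land\gen P\|$. Thus $Y$ is a subspace, and any two of its points are separated by a clopen subset of $X$.

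For each $x\in D$ there is $j\in\Delta$ with $g(x)(j)=1$, and then $x\in\|\gen j\|\subseteq D$. So $Y$ is closed. For each $\xi$, the clopen set $\|\gen\xi\|$ contains $N_\xi$ and omits $z_\xi$. So null sets are closed. Since singletons in $D$ are null, these clopen sets also separate each point of $D$ from every other point.

Condition (I1) holds by definition, and (I3) holds with the homomorphism $O\mapsto O\times 2^J$. For (I2), use $B_z$ if $z$ is inactive. If $z\in D$ is active, use the set $\|\gen j\|\subseteq D$ above. If $z\in Y$ is active, take $P$ from (I2) for $Y$ and use $\|\gen P\|\subseteq P\cup D$.
\end{proof}

\begin{lem}\label{lem:real}
The map $f:X\to W$ is a realization.
\end{lem}

\begin{proof}
Since $Y$ is a closed subspace and no arrow leaves $C$, the counts are correct for all $u\in W\setminus C$. If $z$ is inactive, then $B_z\cap D\subseteq\{z\}$, so no member of $\Ult(z)$ contains $D$, as required.

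Let $z$ be active, and put $\gamma=\gamma(z)$. Call the sheets of level $\gamma$ or $\theta$ the \emph{sheets of $z$}. As $\ell(\gamma)=f(z)$, exactly $\sigma(f(z),u)$ of them are over a given $u\in C$. For each sheet $\rho$ of $z$, put
\[
U_\rho=\{A\subseteq X:\rho(A)\in e(z)\}.
\]
If $\rho$ is over $u$, this is an ultrafilter that contains $D_u$ and contains no set of size less than $\theta$. It contains $\{x\in D:g(x)(j_{\gamma,i})=1\}$ iff $\rho=\rho_{u,\gamma,i}$. So the $U_\rho$ are free and pairwise distinct. It remains to show that they are exactly the members of $\Ult(z)$ containing $D$.

\smallskip
\emph{Each $U_\rho$ converges to $z$.} By Lemma \ref{lem:e}(4) and (1), $\|a\|\in U_\rho$ iff $z\in\|a\|$. If $|\mathcal G_0|\le\lambda$, then by Lemma \ref{lem:e}(2) the $\mathcal G_0$-class of $z$ is obtained from a set $\|[\eps]\|\ni z$ by removing at most $\lambda$ sets $B_{z'}$. This removes at most $\lambda$ points of $D$, so the class belongs to $U_\rho$. Hence $U_\rho$ contains every basic neighbourhood of $z$.

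\smallskip
\emph{There are no others.} Suppose $U\in\Ult(z)$ contains $D$ and differs from each of the finitely many $U_\rho$. Choose $A\in U$ with $A\subseteq D\setminus\{z\}$ that belongs to no $U_\rho$. Let $b$ be the join of the elements $\rho(A)$, where $\rho$ ranges over the sheets of $z$. Then $b\notin e(z)$.

The elements $r_u(A)$, for $u\in C$, have a common support of size less than $\theta$. At each coordinate, $q_{\delta,i}$ vanishes for all sufficiently large $\delta<\theta$ and all $i$. Also $\rho_u(A)\in\bA_\delta$ for all sufficiently large $\delta$. Since $\theta$ is regular, there is $\beta$ with $\gamma<\beta<\theta$ such that
\[
\rho_{u,\delta,i}(A)=\rho_u(A)\le b\qquad\text{for all sheets }\rho_{u,\delta,i}\text{ with }\delta>\beta .
\]
Put
\[
a=\neg b\land\gen{\pi_{\gamma,\gamma}}\land\neg\gen{\pi_{\gamma+1,\beta}} .
\]
The map $\chi_\gamma$ sends the last two conjuncts to $1$. So $a\in e(z)$ by Lemma \ref{lem:e}(1), and hence $A\cap\|a\|\in U$.

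We claim that $A\cap\|a\|$ is null. Let $\rho$ be any sheet, of level $\delta\le\theta$. By Lemma \ref{lem:e}(4), $\rho(A\cap\|a\|)=\rho(A)\land\chi_\delta(a)$. There are three cases.
\begin{itemize}
\item If $\delta<\gamma$, then $\chi_\delta(\gen{\pi_{\gamma,\gamma}})=0$, so $\chi_\delta(a)=0$.
\item If $\gamma<\delta\le\beta$, then $\chi_\delta(\gen{\pi_{\gamma+1,\beta}})=1$, so $\chi_\delta(a)=0$.
\item If $\delta=\gamma$ or $\delta>\beta$, then $\rho(A)\le b$. Since $\rho(A)\in\bA_\delta$, we get $\rho(A)\land\chi_\delta(a)=\chi_\delta(\rho(A)\land a)=0$.
\end{itemize}
This proves the claim. By Lemma \ref{lem:top}, $U$ contains a closed set omitting $z$, a contradiction.
\end{proof}

Lemmas \ref{lem:top} and \ref{lem:real} complete the proof of Proposition \ref{prop:ind}, and so of Theorem \ref{thm:main}.

\section{$\GrKf$ and $\GrGL$ are topologically complete}\label{sec:compl}

A logic is \emph{strongly complete} for a class of spaces if every consistent set of formulas is true at a point of some space in the class, under some valuation.

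\begin{thm}\label{thm:compl}
\begin{enumerate}
\item[(1)] $\GrKf$ is sound and strongly complete for every class of $T_1$ spaces that contains all zero-dimensional Hausdorff spaces. This includes the classes of $T_1$, Hausdorff and Tychonoff spaces.
\item[(2)] $\GrGL$ is sound and strongly complete for the scattered members of any such class.
\end{enumerate}
Validity in each of these classes is decidable.
\end{thm}

\begin{proof}
Soundness is Proposition \ref{prop:sound}. Let $\Gamma$ be consistent, and let $I$ be the set of its finite subsets. By Theorem \ref{thm:fmp}, Theorem \ref{thm:main} and Proposition \ref{prop:truth}, each $i\in I$ is true at a point $x_i$ of a model on a zero-dimensional Hausdorff space $X_i$, which is scattered in case (2).

We combine these models by Shehtman's ultrabouquet construction \cite{shehtman}. Fix an ultrafilter $\mathcal U$ on $I$ containing $\{i:\varphi\in i\}$ for each $\varphi\in\Gamma$. Let $X$ consist of disjoint open copies of the spaces $X_i\setminus\{x_i\}$ and one further point $*$. The basic neighbourhoods of $*$ are the sets
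\[
\{*\}\cup\bigcup_{i\in S}(O_i\setminus\{x_i\}),
\]
where $S\in\mathcal U$ and $O_i$ is a clopen neighbourhood of $x_i$. These sets are clopen, and so are the clopen subsets of $X_i$ that omit $x_i$. Hence $X$ is zero-dimensional Hausdorff. It is scattered if all $X_i$ are.

Keep the old valuations away from $*$, so that truth there is unchanged. Make a letter true at $*$ iff it is true at $x_i$ for $\mathcal U$-almost all $i$. A set $A$ is positive at $*$ iff $A\cap X_i$ is positive at $x_i$ for almost all $i$. Consequently $A\in\nu_n(*)$ iff $A\cap X_i\in\nu_n(x_i)$ for almost all $i$. By induction, a formula holds at $*$ iff it holds at almost all $x_i$. So $\Gamma$ holds at $*$.

Finally, both logics are recursively axiomatized, and their non-theorems are recursively enumerable by Theorem \ref{thm:fmp}.
\end{proof}

\begin{cor}
Let $\psi$ be a formula without proposition letters. Then $\GrKf+\psi$ is sound and strongly complete for the zero-dimensional Hausdorff spaces validating $\psi$, and $\GrGL+\psi$ for the scattered ones among them.
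\end{cor}

\begin{proof}
Soundness is immediate. If $\Gamma$ is consistent in the extension, then $\Gamma\cup\{\psi,\Box\psi\}$ is consistent in the base logic. Satisfy it by Theorem \ref{thm:compl}, and pass to an open neighbourhood of the point on which $\psi$ holds.
\end{proof}

For example, among zero-dimensional Hausdorff spaces, $\GrKf+\D\top$ is the logic of those without isolated points. Likewise $\GrKf+\D_{!n}\top$ is the logic of those in which exactly $n$ free ultrafilters converge to every point.

\section{Completeness for normal spaces requires a measurable cardinal}\label{sec:normal}

The \emph{diamond} is the partial order with a least element $r$, a greatest element $m$, and two incomparable elements between them.

\begin{thm}[\cite{bblm}]\label{thm:bblm}
A measurable cardinal exists iff there is a normal space whose ordinary modal logic, with the possibility operator read as closure, is the logic of the diamond.
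\end{thm}

\begin{prop}
Suppose that every $\GrGL$-consistent formula is satisfiable in a normal $T_1$ space. Then a measurable cardinal exists. In particular, this follows if $\GrKf$ or $\GrGL$ is complete for a class of normal $T_1$ spaces.
\end{prop}

\begin{proof}
Let $(W,\sigma)$ be the Kripke frame given by the strict order of the diamond. Let $\delta$ say that exactly one of the letters $p_w$, for $w\in W$, holds, and that $p_w\to\D_{!\sigma(w,u)}p_u$ for all $w,u$. The formula $p_r\land\delta\land\Box\delta$ is satisfiable at $r$, so it is $\GrGL$-consistent. Suppose it holds at a point $x$ of a normal $T_1$ space $X$. Then $\delta$ holds throughout an open set $O\ni x$, and the letters define a realization $f:O\to W$.

Put $M=f^{-1}(m)$. Each point of $O$ is the limit of exactly one ultrafilter containing $M$, which is principal for the points of $M$. So $M$ is dense in $O$, and complementary subsets of $M$ have complementary closures in $O$. Choose an open $O'\ni x$ whose closure $Z$ in $X$ lies in $O$. Then $Z$ is normal. It is also open, being the closure of $O'\cap M$. Hence $f$ restricts to a realization on $Z$.

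We show that $Z$ and $(W,\sigma)$ validate the same formulas. One inclusion follows from Proposition \ref{prop:truth}. For the other, fix a valuation on $Z$ and a point $z\in Z$. For $y\in Z$ and $u\in R[f(y)]$, let $U_{y,u}$ be the unique member of $\Ult(y)$ containing $f^{-1}(u)$. Let $U_{z,f(z)}$ be the principal ultrafilter at $z$. On the subframe generated by $f(z)$, make a letter $p$ true at $u$ iff $\den p\in U_{z,u}$. If $uRv$ in this subframe, then
\[
\big\{A:\{y\in f^{-1}(u):A\in U_{y,v}\}\in U_{z,u}\big\}
\]
is a free ultrafilter that converges to $z$ and contains $f^{-1}(v)$. So it equals $U_{z,v}$. Thus, for each $A$ and for $U_{z,u}$-almost all $y$, the number of members of $\Ult(y)$ containing $A$ is $|\{v\in R[u]:A\in U_{z,v}\}|$. By induction, $u\Vdash\varphi$ iff $\den\varphi\in U_{z,u}$. In particular, a formula refuted at $z$ is refuted at $f(z)$.

The operation $\varphi\lor\D\varphi$ defines closure in $Z$, and it defines the possibility operator of the reflexive order on $W$. So Theorem \ref{thm:bblm} applies to $Z$.
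\end{proof}

\section{Conclusion}

We extended the graded neighbourhood frames of \cite{cdgt} from principal filters to arbitrary filters, and thereby to topological spaces. We proved that transitivity is the only constraint on finite patterns of convergent ultrafilters in zero-dimensional Hausdorff spaces. As a result, the Kripke incomplete logics $\GrKf$ and $\GrGL$ are the graded logics of Tychonoff spaces and of scattered Tychonoff spaces.

Several questions remain open.

(1) Is $\GrKf$ complete for normal $T_1$ spaces under a suitable large cardinal hypothesis?

(2) Our spaces are very large. What are the graded logics of countable regular spaces and of compact Hausdorff spaces?

(3) What is the graded logic of all topological spaces, with no separation axiom?

(4) Our induction uses larger cardinals for the lower part of a frame than for its top. Which frames with infinite strictly ascending chains have a representation like that of Theorem \ref{thm:main}?

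\end{document}
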